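\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\osc}{osc}

\title{Random matrix universality at the saturation transition of interacting quantum spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the equal-time scaling limit at the saturation field for translation-invariant, finite-range spin chains which conserve the magnetisation. The spin is arbitrary, and neither integrability nor weak coupling is needed. We assume that the gap is closed by one band of magnons, or of $p$-magnon bound states, with a single non-degenerate minimum, and that a weak attraction among more than $p$ magnons does not move the critical field. The last condition fails only on the boundary of a convex set of couplings. The pressure and magnetisation then obey the free-fermion scaling laws, and translation-invariant ground and thermal states converge locally, in trace norm, to those of the impenetrable Bose gas. With a fixed number of particles on a ring, or on a segment whose ends satisfy a similar stability condition, the ground state converges to the square root of the Weyl density of a unitary, orthogonal or symplectic group. For $p=1$ we also find the magnetisation exponent when the minimum is degenerate.
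\end{abstract}

Near a continuous phase transition, systems with quite different interactions are expected to share their critical exponents and scaling functions. Exactly solvable models tell us what these quantities should be. To establish universality one has to show that they survive when solvability is lost. We do this here for one quantum critical point, the saturation transition at which a spin chain in a decreasing field ceases to be fully polarised.

Hutchinson, Keating and Mezzadri \cite{HKM} studied universality, and its dependence on symmetry, for chains which are quadratic in Fermi operators and are labelled by the classical compact groups \cite{KM}. For isotropic chains they found the generic gap, correlation length and dynamic exponents $s=1$, $\nu=1/2$ and $z=2$. They also obtained correlators from Toeplitz determinants, an analysis continued in \cite{HJ,JV}. These arguments are confined to free fermions.

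The same critical behaviour has long been predicted for interacting chains. The magnetisation should have a square-root singularity \cite{PT,Aff,OHA}, also when the particles which condense are bound states of several magnons \cite{HKMF}. Sachdev, Senthil and Shankar \cite{SSS} argued that the scaling functions at such a transition are those of the impenetrable Bose gas, whatever the interaction. The square root can be computed for integrable chains \cite{YY}. Away from integrability, the closest rigorous results known to us are the following two. Bonetto and Mastropietro \cite{BM} control the fermionic two-point function of a weakly interacting chain up to the critical field. Agerskov, Reuvers and Solovej \cite{ARS} obtain two terms of the ground state energy of a dilute continuum gas with a repulsive pair potential.

Random matrices enter through the limiting model. The ground state densities of the impenetrable gas are the eigenvalue densities of the classical groups \cite{Gir,FFG}, and its correlators in infinite volume are Fredholm determinants and minors \cite{Len,JMMS}.

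In Section~\ref{sec:class} we define \emph{regular} chains by the assumptions in the abstract, and compare them with a free Fermi gas of clusters of magnons. In Section~\ref{sec:spec} we show that the classical groups describe regular chains of finite length, the group being selected by zero-energy resonances at the ends. We then derive the scaling form of the pressure. One consequence is that the Heisenberg antiferromagnet $\sum\mathbf S_u\cdot\mathbf S_{u+1}-B\sum S^z_u$, for every spin $S$, has ground state magnetisation satisfying
\[
S-\langle S^z\rangle\sim\frac1\pi\sqrt{\frac{4S-B}{S}},\qquad B\uparrow4S .
\]
In Section~\ref{sec:corr} we prove convergence of the whole reduced state of a block, and of the transverse correlators. These are equal-time scaling limits, in which distance grows as the critical point is approached. We make no claim about the asymptotic decay at a fixed positive density of magnons.

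The main step is a many-body Hardy inequality, which requires no sign condition on the matrix elements of the Hamiltonian. Its ingredients are the IMS localisation formula \cite{CFKS}, Agmon's method \cite{Agm}, and logarithmic cut-offs of the kind used for few-body threshold problems \cite{BBV}. To pass from the pressure to the state we adapt the proof of Marton's transport inequality \cite{Mar,DMTL} to fermionic momentum modes.

\section{A class of interacting one-dimensional quantum spin chains}\label{sec:class}

Each site $u\in\mathbb Z$ carries a spin $S$. Let $n_u=S-S^z_u$ be the number of magnons at $u$, and let $\cN=\sum n_u$. We consider
\begin{equation}
H=\sum_u h_u ,
\end{equation}
where the $h_u$ are the translates of a Hermitian operator $h_0$ on the sites $0,\dots,r$ which commutes with $\cN$. The additive constant is chosen so that $h_0$ annihilates the polarised state $\Omega$. The critical field is included in $H$.

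The $N$-magnon space is $\mathcal H_N=\ell^2(X_N)$, where $X_N$ consists of the integer sequences $x_1\le\dots\le x_N$ in which no value occurs more than $2S$ times. We write $H^{(N)}$ for the restriction of $H$ to $\mathcal H_N$. Operator inequalities are meant in every sector, and the constants $C,c>0$ do not depend on $N$ unless $N$ has been fixed. The \emph{gaps} of $x$ are $g_i=1+x_{i+1}-x_i$, and its \emph{shape} is the list of its gaps.

Fix $p\ge1$. Using $u=x_1$ and the shape as coordinates gives $\mathcal H_p=\ell^2(\mathbb Z)\otimes\mathfrak k$, with $\mathfrak k=\mathbb C$ if $p=1$. Define $H(K)$ on $\mathfrak k$ by $H^{(p)}e^{iKu}v=e^{iKu}H(K)v$, and let $E(K)$ be the bottom of its spectrum. Finally let
\[
W_\ell(x)=\#\{j:\ x_{j+p}-x_j\le\ell\}.
\]
This is a finite-range repulsion which acts only on groups of more than $p$ magnons.

\begin{definition}
The chain is \emph{regular} if, for some $p$, the following hold.
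\begin{itemize}
\item[(A)] There is $\gamma>0$ with $H^{(q)}\ge\gamma$ for $1\le q<p$.
\item[(B)] $E(K)\ge0$, with equality at exactly one point $K_0$ modulo $2\pi$. Zero is an isolated simple eigenvalue of $H(K_0)$, and $D=E''(K_0)/2>0$.
\item[(C)] For each $\ell$ there is $\delta>0$ with $H\ge\delta W_\ell$.
\end{itemize}
\end{definition}

A change of field replaces $H$ by $H-\mu\cN/p$. For small $\mu<0$ the gap above $\Omega$ is exactly $|\mu|$, so $s=1$. We call the $p$-magnon particle which closes the gap a \emph{molecule}. Proposition~\ref{prop:generic} shows that (C) is a generic condition.

Conjugation by $\exp(iK_0p^{-1}\sum un_u)$ preserves the class of chains and moves $K_0$ to $0$. We work in this frame unless we say otherwise. Let $\phi$ be a unit null vector of $H(0)$, and let $\Pi$ be the projection onto it. By analytic perturbation theory and the Combes--Thomas argument \cite{CT}, $\phi$ extends to an analytic family of eigenvectors $\phi_K=\sum_jK^j\phi_j$, and each $\phi_j$ decays exponentially in the gaps. Moreover
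\begin{equation}\label{eq:fibre}
c(K^2+1-\Pi)\le H(K)\le C(K^2+1-\Pi),\qquad |K|\le\pi .
\end{equation}
The lower bound follows from $E(K)\ge cK^2$, the spectral gap above $E(K)$ for small $K$, and $\|\phi_K-\phi\|\le C|K|$. The upper bound follows from $H(K)\ge0$ and $\langle\phi,H(K)\phi\rangle=O(K^2)$.

An open end is described by a half-line Hamiltonian $H_+$. This is the compression of $H$ to configurations with $x_1\ge1$, plus a Hermitian term on the sites $1,\dots,r$ which conserves $\cN$ and annihilates $\Omega$. We call the end \emph{admissible} if $H_+$ satisfies (A) and (C), and zero is not an eigenvalue of $H_+^{(p)}$. We call it \emph{resonant} if $H_+^{(p)}\Psi=0$ has a solution with $\sum_{u\ge1}\|\Psi(u)-\phi\|^2<\infty$. Right ends are treated by reflection.

To state limits we need a map from the continuum to the lattice. Identify the fermionic Fock space $\mathcal F_L$ over $L^2(0,L)$ with $\bigoplus_kL^2(0<y_1<\dots<y_k<L)$. Let $I=\{1,\dots,\lfloor L/\epsilon\rfloor\}$ and $(U_\epsilon f)(u)=\epsilon^{-1/2}\int_{\epsilon(u-1)}^{\epsilon u}f$ for $u\in I$. For a function $f$ on the $k$-dimensional simplex, extended by zero, and a configuration $x\in X_{pk}$ in $I$, put
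\begin{equation}\label{eq:V}
(V_\epsilon f)(x)=(U_\epsilon^{\otimes k}f)(x_1,x_{p+1},\dots,x_{(k-1)p+1})\prod_{a=1}^k\phi(\text{shape of }x^a),
\end{equation}
where $x^a$ is the $a$th group of $p$ consecutive magnons. Then $V_\epsilon$ is a contraction from $\mathcal F_L$ to the spin space of $I$, and $\|V_\epsilon f\|\to\|f\|$ as $\epsilon\to0$.

\subsection{Clusters}

Call an operator $G$ on $\mathcal H_N$ \emph{local} if it is a sum of uniformly bounded Hermitian terms $G_u$, where $G_u$ only moves magnons within $[u,u+r]$. Such a move preserves the set of labels in that interval. If real functions satisfy $\sum\zeta_j^2=1$, the IMS formula says that $G-\sum\zeta_jG\zeta_j$ has kernel
\begin{equation}\label{eq:kernel}
\tfrac12G(x,y)\sum_j(\zeta_j(x)-\zeta_j(y))^2 .
\end{equation}
For $1\le i<N$, let $\theta_i:X_N\to[0,\pi/2]$ depend only on the $x_j$ with $|j-i|\le p$. For a set of \emph{cuts} $A\subset\{1,\dots,N-1\}$ put
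\[
\chi_A=\prod_{i\in A}\sin\theta_i\prod_{i\notin A}\cos\theta_i .
\]
Then $\sum\chi_A^2=1$, and
\[
\sum_A(\chi_A(x)-\chi_A(y))^2=2-2\prod_i\cos(\theta_i(x)-\theta_i(y))\le\sum_i(\theta_i(x)-\theta_i(y))^2 .
\]
For given $x$, only boundedly many moves change $\theta_i$. Schur's test therefore gives
\begin{equation}\label{eq:ims}
\pm\Big(G-\sum_A\chi_AG\chi_A\Big)\le C\sum_i(\osc\theta_i)^2 ,
\end{equation}
where $\osc f(x)$ is the maximum of $|f(x)-f(y)|$ over $\max_j|x_j-y_j|\le r$.

The cuts divide $x$ into consecutive \emph{clusters} $x^1,\dots,x^m$, of sizes $q_1,\dots,q_m$. Extension by zero embeds $\mathcal H_N$ in $\bigotimes_a\mathcal H_{q_a}$. Let $H_{A,a}$ be the compression to $\mathcal H_N$ of $H^{(q_a)}$ acting on the $a$th factor, and let $H_A=\sum_aH_{A,a}$. These operators are local. The terms of $H$ and $H_A$ belonging to $[u,u+r]$ agree unless this interval contains the magnons $i$ and $i+1$ for some $i\in A$. Hence
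\begin{equation}\label{eq:dec}
\pm(H-H_A)\le C\,\#\{i\in A:\ g_i\le r+1\}.
\end{equation}
These facts and the next lemma hold also for an admissible $H_+$, with the same proofs.

\begin{lemma}\label{lem:agmon}
Assume (A) and (B). Let $g_i$ be an internal gap of a cluster $a$ with $q_a\le p$. Let $\lambda\ge0$ be a function of the $x_j$ with $|j-i|\le p$, such that $\osc\lambda\le2r$. Then
\[
\one(g_i\ge\lambda)\le C\big(H_{A,a}+e^{-c\lambda}\big).
\]
\end{lemma}

\begin{proof}
We have $H_{A,a}\ge0$. By (A) and \eqref{eq:dec}, $H_{A,a}\ge\gamma$ on functions supported in $\{g_i>r+1\}$. For $0<\alpha\le1$ take $\theta=\min(1,e^{\alpha(g_i-\lambda)})\one(g_i>r+1)$. Then $\osc\theta\le C\alpha\theta+Ce^{-\alpha\lambda}$, so \eqref{eq:ims} gives
\[
H_{A,a}\ge\gamma\sin^2\theta-C\alpha^2\theta^2-Ce^{-2\alpha\lambda}.
\]
Fix a small $\alpha$, and use $\one(g_i\ge\lambda)\le\theta^2+\one(\lambda\le r+1)$.
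\end{proof}

\subsection{A Hardy inequality}

For $1\le j\le N-p$ let $w_j=g_j+\dots+g_{j+p-1}$. Let $d_i=\min\{w_j:j\le i<j+p\}$, with $d_i=\infty$ if $N\le p$. For $1\le\kappa\le\infty$ put
\[
\cG_\kappa=\sum_ig_i^{-2}\,\one\big(g_i\ge\min(\kappa,d_i^{1/8})\big).
\]
The indicator removes the short gaps inside isolated molecules. If $p=1$, then $\cG_\kappa=\sum g_i^{-2}$.

\begin{proposition}\label{prop:hardy}
Assume (A) and (B). There is $\ell_1$, which may be taken to be $r$ if $p=1$, such that for all $\kappa$
\begin{equation}\label{eq:hardy}
\sum_jw_j^{-2}+\cG_\kappa\le C\big(H+CW_{\ell_1}+e^{-c\kappa}\cN\big).
\end{equation}
For a regular chain the term $W_{\ell_1}$ may be omitted. The same holds for an admissible $H_+$.
\end{proposition}

\begin{proof}
Suppose first that all clusters of $A$ have size at most $p$. We claim that
\begin{equation}\label{eq:step1}
\cG_\kappa\le C(H_A+e^{-c\kappa}\cN).
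\end{equation}
Let $i\in A$, and let $a$ be the cluster to its right. If $q_a<p$, then $g_i^{-2}\le CH_{A,a}$ by (A). If $q_a=p$, then \eqref{eq:fibre} gives $H^{(p)}\ge c(1-\tau)^*(1-\tau)$, where $\tau$ translates the cluster. Along each orbit of $\tau$, a function in $\mathcal H_N$ vanishes for $g_i\le0$. The discrete Hardy inequality
\[
\sum_{g\ge1}g^{-2}|f(g)|^2\le4\sum_{g\ge1}|f(g)-f(g-1)|^2,\qquad f(0)=0,
\]
again yields $g_i^{-2}\le CH_{A,a}$.

For $i\notin A$, apply Lemma~\ref{lem:agmon} with $\lambda=\min(\kappa,d_i^{1/8})$; there is nothing to bound if this is infinite. We have $e^{-c\lambda}\le e^{-c\kappa}+Cd_i^{-2}$. Any $p$ consecutive gaps include a cut, so a finite $d_i$ is at least $g_j$ for some $j\in A$ with $|j-i|<p$. The terms $g_j^{-2}$ have just been bounded. Summing over $i$ proves \eqref{eq:step1}.

On the half-line, the bound for a cut acquires the extra term $C\one(x_{i+1}\le r)$. The sum of these terms is at most $C\one(x_{q_1+1}\le r)$. This is at most $CW_r$ if $q_1=p$, and at most $CH_{A,1}$ if $q_1<p$. So \eqref{eq:step1} holds with $CW_r$ added.

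For $N\le p$ take $A=\emptyset$. For $p=1$ cut every gap and use \eqref{eq:dec}. In the remaining cases, let $\vartheta$ equal $0$ on $(-\infty,\frac14]$ and $\pi/2$ on $[\frac12,\infty)$, and be linear in between. For a large $\ell$ set
\[
\theta_i=\vartheta(\log g_i/\log d_i)\ \text{ if }d_i>\ell,\qquad\theta_i=\pi/2\ \text{ if }d_i\le\ell .
\]
The largest of any $p$ consecutive gaps satisfies $g_i\ge d_i/p$, and so has $\theta_i=\pi/2$. Thus \eqref{eq:step1} applies to every $A$ with $\chi_A\ne0$.

On the support of $\chi_A$, a cut with $g_i\le r+1$ has $d_i\le\ell$. There are at most $pW_{2\ell}$ indices with $d_i\le2\ell$. For all other indices,
\[
\osc\theta_i\le C(g_i\log\ell)^{-1}\one(g_i\ge d_i^{1/8}).
\]
By \eqref{eq:ims} and \eqref{eq:dec}, with $C$ independent of $\ell$,
\begin{equation}\label{eq:first}
\pm\Big(H-\sum_A\chi_AH_A\chi_A\Big)\le C(\log\ell)^{-2}\cG_\infty+CW_{2\ell}.
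\end{equation}
Now insert \eqref{eq:step1} into $\cG_\kappa=\sum\chi_A\cG_\kappa\chi_A$ and apply \eqref{eq:first}. Since $\cG_\infty\le\cG_\kappa$, the first error term can be absorbed once $\ell$ is fixed large enough. This bounds $\cG_\kappa$.

Finally, if $w_j\ge p^2$, its largest gap satisfies $g_i\ge w_j/p\ge d_i^{1/8}$. Hence $\sum w_j^{-2}\le p\,\cG_\infty+W_{p^2}$.
\end{proof}

The same partition gives a comparison principle. Let $H$ be regular, and let $Q$ be another Hamiltonian of the form (1). Then
\begin{equation}\label{eq:compare}
Q^{(q)}\le CH^{(q)}\ \text{ for all }q\le p\qquad\Longrightarrow\qquad Q\le C'H .
\end{equation}
Indeed, after increasing $r$, \eqref{eq:first} holds for both $Q$ and $H$. We have $Q_A\le CH_A$ for each $A$ that occurs, and the errors are at most $CH$.

\subsection{The size of the class}

\begin{proposition}\label{prop:generic}
\begin{itemize}
\item[(i)] Assume (A) and (B), and let $\ell\ge\ell_1$. Let $\mathcal V$ be the space of Hermitian operators $v$ on the sites $0,\dots,\ell$ which conserve $\cN$ and vanish on states with at most $p$ magnons. The set $\{v\in\mathcal V:H+\sum v_u\ge0\}$ is closed and convex, with non-empty interior. The chain $H+\sum v_u$ is regular exactly when $v$ is in this interior.
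\item[(ii)] A quadratic chain $\sum a(u-v)c_u^*c_v$ in Jordan--Wigner fermions which satisfies (B) with $p=1$ is regular. It remains regular on adding any $v\in\mathcal V$ which is non-negative or sufficiently small.
\item[(iii)] For every $S$ and every $\Delta>-1$, the chain
\[
\sum_u\big(S^x_uS^x_{u+1}+S^y_uS^y_{u+1}+\Delta S^z_uS^z_{u+1}-BS^z_u\big)
\]
is regular at $B=2S(1+\Delta)$, with $p=1$, $K_0=\pi$ and $D=S$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Adding $v$ does not affect (A) or (B). Let $v^0$ be the projection onto states with more than $p$ magnons. Then $cW_\ell\le\sum v^0_u\le CW_\ell$ and $\pm v\le\|v\|v^0$, so regular points are interior. At an interior point $H+\sum v_u\ge\delta W_\ell$. Then \eqref{eq:hardy} with $\kappa=\infty$ gives $\sum w_j^{-2}\le C(H+\sum v_u)$, which implies (C). By \eqref{eq:hardy}, large multiples of $v^0$ are interior.

(ii) We have $H\ge c\sum(c_u-c_{u+1})^*(c_u-c_{u+1})$. Since $c_uc_v=c_u(c_v-c_u)$, also $n_un_v\le(c_u-c_v)^*(c_u-c_v)$ for $u\ne v$. Together these give (C). Its stability follows from $v\ge-\|v\|v^0$.

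(iii) In the frame $K_0=0$ we may take $h_0=S^2-\mathbf S_0\cdot\mathbf S_1+(1+\Delta)n_0n_1$, a sum of two non-negative operators. The kernel of the first is the multiplet of spin $2S$. Each member of it with two or more magnons has a component with $n_0n_1\ne0$. Thus $h_0\ge\delta v^0$, and (i) applies. Here $E(K)=2S(1-\cos K)$.
\end{proof}

Outside the convex set in (i), the polarised state becomes unstable before the molecular gap closes. So (i) covers almost every $v$ for which the molecules do determine the saturation field. On the boundary our conclusions can fail: at $\Delta=-1$ the magnetisation jumps.

Every $p$ occurs. For $S=p/2$ and $b=|0\rangle\langle p|$, the term $h_0=(b_0-b_1)^*(b_0-b_1)+\one(0<n_0<p)$ satisfies (A) and (B). So do its small perturbations after the field is adjusted, and (i) applies to each of them.

\subsection{Comparison with free fermions}\label{sec:J}

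Let $H$ be regular, and let $\ell$ now be a large parameter. Choose $\theta_i=\vartheta(\log g_i/(2\log\ell))$. Gaps up to $\sqrt\ell$ are never cut, and gaps of at least $\ell$ are always cut. Call a cluster \emph{tight} if all its gaps are less than $\ell$. Let $\mathfrak c_q$ be the span of the tight clusters of size $q$, and let $\mathsf h$ be the compression of $H$ to $\mathfrak c=\bigoplus_{q\ge1}\mathfrak c_q$. By (A) and \eqref{eq:hardy},
\begin{equation}\label{eq:drop}
\mathsf h\ge cq\ell^{-2}\quad\text{on }\mathfrak c_q,\qquad q\ne p .
\end{equation}
Define an isometry into the fermionic Fock space over $\mathfrak c$ by
\[
J|x\rangle=\sum_A\chi_A(x)\,x^1\wedge\dots\wedge x^m .
\]
One move cannot change the order of the clusters. Hence the second quantisation $d\Gamma(\mathsf h)$ satisfies $J^*d\Gamma(\mathsf h)J=\sum\chi_AH_A\chi_A$. By \eqref{eq:dec} this equals $\sum\chi_AH\chi_A$. The error in \eqref{eq:ims} is at most $C(\log\ell)^{-2}\cG_{\sqrt\ell/2}$, so Proposition~\ref{prop:hardy} gives
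\begin{equation}\label{eq:J}
J^*d\Gamma(\mathsf h)J\le(1+\eta)H+Ce^{-c\sqrt\ell}\cN,\qquad\eta=C(\log\ell)^{-2}.
\end{equation}

\section{Low-lying spectrum and critical exponents}\label{sec:spec}

\subsection{Finite chains}\label{sec:finite}

Let $H_M$ be the Hamiltonian on a ring of $M$ sites, or on the segment $\{1,\dots,M\}$ with two admissible ends. The ring is periodic in the frame $K_0=0$. In the original frame it carries a twist, which is trivial if $MK_0\in2\pi p\mathbb Z$.

Fix $k\ge1$, and let $\mathsf L=-D\,d^2/dt^2$ on $[0,1]$. For the ring we impose periodic conditions if $k$ is odd and antiperiodic conditions if $k$ is even. For the segment we impose the Neumann condition at a resonant end and the Dirichlet condition otherwise.

\begin{theorem}\label{thm:finite}
Let the chain be regular, with admissible ends in the case of the segment. Restrict $H_M$ to $pk$ magnons, and let $M\to\infty$ with $k$ fixed. For each $j$, the $j$th eigenvalue of $M^2H_M$ converges to the $j$th eigenvalue of $k$ free fermions with one-particle Hamiltonian $\mathsf L$. The ground state $\psi_M$ is unique for large $M$, and with a suitable phase
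\[
\|\psi_M-V_{1/M}\Phi\|\to0 .
\]
Here $\Phi\ge0$, and $\Phi^2$ is the Haar density of the ordered, rescaled eigenangles of the group given in Table~\ref{tab:groups}.
\end{theorem}

In particular $z=2$. We begin the proof with one molecule near one end. For $\psi:\{1,2,\dots\}\to\mathfrak k$, extended by zero, put
\[
\cE(\psi)=\sum_{u\ge1}\big(\|\psi(u)-\psi(u-1)\|^2+\|(1-\Pi)\psi(u)\|^2\big).
\]
Note that $\|\psi(u)\|^2\le u\,\cE(\psi)$. Let $\mathfrak q$ be the quadratic form of $H_+^{(p)}$.

\begin{lemma}\label{lem:end}
Let the end be admissible. If it is not resonant, then $\cE\le C\mathfrak q$. If it is resonant, then $\Psi-\phi$ decays exponentially in $x_p$, and for each $\psi\in\ell^2$ there is $a\in\mathbb C$ with $\cE(\psi-a\Psi)\le C\mathfrak q(\psi)$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the Hilbert space of functions with $\cE<\infty$. Finitely supported functions are dense in it, by Hardy's inequality. By \eqref{eq:fibre}, $\mathfrak q$ extends to a bounded non-negative form on $\mathcal D$, and $\cE\le C\mathfrak q+C\one(x_1\le r)$. Lemma~\ref{lem:agmon} with $\lambda=\kappa+(x_1-r)_+$ gives
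\[
\one(x_1\le r,\ g_i\ge\kappa)\le C\mathfrak q+Ce^{-c\kappa}\cE .
\]
Taking $\kappa$ large, we see that $\cE$ is bounded by $C\mathfrak q$ plus a form of finite rank. Thus $\mathfrak q$ is coercive modulo its kernel, which consists of the solutions in $\mathcal D$ of $H_+^{(p)}\Psi=0$.

For such a solution, $H^{(p)}\Psi$ has finite support in $u$. If $F$ is the Fourier transform of $\Psi(u)-\Psi(u-1)$, then $H(K)F(K)$ is a trigonometric polynomial. By (B), $H(K)^{-1}$ is meromorphic near the real axis. As $F$ is square integrable, it is analytic there. Hence $\Psi(u)$ converges exponentially fast, and its limit is a multiple of $\phi$. The limit determines $\Psi$, because zero is not an eigenvalue. So the kernel has dimension one at a resonant end, and is trivial otherwise.

Finally, Lemma~\ref{lem:agmon} with $\lambda=\kappa+x_1$ extends to $\mathcal D$ and gives $\|\one(g_i\ge\kappa+x_1)\Psi\|\le Ce^{-c\kappa}$. With the convergence in $u$ and the decay of $\phi$, this proves the decay in $x_p$.
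\end{proof}

The \emph{hard wall}, where $H_+$ has no boundary term, is admissible and not resonant, by \eqref{eq:fibre}. The end of $\sum_{u\ge1}(c_u-c_{u+1})^*(c_u-c_{u+1})$ is admissible and resonant, and stays so on adding a non-negative $v\in\mathcal V$. All rows of Table~\ref{tab:groups} therefore occur in interacting chains.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Upper bounds.} On the segment, call a smooth function $f$ a test function if it is constant near each resonant end and zero near each other end. On the ring, use smooth functions supported in a proper arc. Put
\[
R_Mf=M^{-1/2}\Big[\sum_{j=0}^2\Big(\frac{-i}M\Big)^jf^{(j)}(u/M)\,\phi_j+f(0)(\Psi_{\rm left}-\phi)+f(1)(\Psi_{\rm right}-\phi)\Big],
\]
where the last two terms are present only at resonant ends. We truncate the $\phi_j$ at diameter $\sqrt M$, and the last two terms at distance $\sqrt M$ from their ends. The resulting errors are smaller than any power of $M$. Taylor's formula, the identity $H(K)\phi_K=E(K)\phi_K$ and the equation for $\Psi$ give
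\begin{equation}\label{eq:rec}
\|R_Mf-V_{1/M}f\|\to0,\qquad\|M^2H_MR_Mf+DV_{1/M}f''\|\to0 .
\end{equation}
If $f_1,\dots,f_k$ are supported in disjoint closed intervals or arcs, then $H_M$ acts separately on the factors of $R_Mf_1\otimes\dots\otimes R_Mf_k$. So \eqref{eq:rec} extends to such products, with the Laplacian in place of $d^2/dt^2$.

The products span a form core for the $k$ fermions. Indeed, the form domain consists of the $H^1$ functions of $k$-point subsets of the interval or circle which vanish at collisions and at Dirichlet ends. On the circle this uses the boundary sign $(-1)^{k-1}$. Functions vanishing near these sets are dense, and a partition of unity reduces them to functions on products of disjoint intervals. The min--max principle now gives the required upper bounds on the eigenvalues.

\emph{Lower bounds for one molecule on the segment.} Choose $\zeta_1^2+\zeta_2^2+\zeta_3^2=1$ with $\osc\zeta_j\le C/M$, supported respectively in
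\[
\{x_p\le3M/4\},\qquad\{x_1\ge M/4\},\qquad\{x_p-x_1\ge M/4\}.
\]
On the first two sets $H_M$ agrees with a half-line operator. On the third, $H_M\ge\gamma/2$ for large $M$. To see this, localise further on scale $M$ so that a specified gap is of order $M$, and apply (A) on each side of that gap. By \eqref{eq:kernel}, $H_M\ge-CM^{-2}$.

Let $\psi_M$ be unit vectors with energy $O(M^{-2})$. Then $\zeta_3\psi_M\to0$. By Lemma~\ref{lem:end}, $\zeta_1\psi_M=a\Psi+\psi'$ with $\cE(\psi')\le CM^{-2}$, where $a=0$ at a non-resonant end. Evaluation at $u=M$ gives $|a|\le CM^{-1/2}$. The linear interpolation of $t\mapsto\sqrt M\langle\phi,\psi'(Mt)\rangle$ is bounded in $H^1(0,1)$ and vanishes at $0$. The same argument applies at the right end. Thus, along a subsequence, $\psi_M-V_{1/M}g\to0$ for some $g$ in the form domain of $\mathsf L$.

For a test function $f$, evaluate $M^2H_M+C\ge0$ on $\psi_M-R_Mf$. By \eqref{eq:rec},
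\[
\liminf M^2\langle\psi_M,H_M\psi_M\rangle\ge2D\operatorname{Re}\langle g',f'\rangle-D\|f'\|^2-C\|g-f\|^2 .
\]
As $f\to g$ in $H^1$, the right side tends to $D\|g'\|^2$. Applying this to combinations of the first $j$ eigenvectors proves the lower bounds for $k=1$.

\emph{Lower bounds in general.} Take $pk+1$ disjoint intervals of length $cM$, away from any ends. Every configuration leaves one of them empty. So there is a partition $\sum\zeta_j^2=1$, with $\osc\zeta_j\le C/M$, such that the middle half of the $j$th interval is empty on the support of $\zeta_j$. There the ring can be opened into a line, and the segment splits into two half-lines. Proposition~\ref{prop:hardy} and \eqref{eq:kernel} give
\[
\sum_ig_i^{-2}\one(g_i\ge\kappa)\le C\big(H_M+CM^{-2}+e^{-c\kappa}\big),
\]
where on the ring the sum is over all cyclic gaps. The construction of Section~\ref{sec:J}, with $\ell=\sqrt M$, now yields
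\[
J^*d\Gamma(\mathsf h)J\le(1+o(1))H_M+o(M^{-2}).
\]
On the ring at least one gap is always cut, and we list the $m$ clusters by the positions in $\{1,\dots,M\}$ of their first magnons. When one of these magnons passes between $M$ and $1$, the list is permuted cyclically. We cancel the sign of this permutation by multiplying the corresponding matrix elements of $\mathsf h$ by $(-1)^{m-1}$.

Localising the position of a cluster on scale $M$ shows that \eqref{eq:drop} persists up to $O(M^{-2})$. On $\mathfrak c_p$, the operator $\mathsf h$ is a compression of the one-molecule operator on the segment, or of $\bigoplus H(K)$ over $e^{iKM}=(-1)^{m-1}$. In both cases it is at least $-CM^{-2}$. Hence every sector containing a cluster of size $q\ne p$ has energy at least $c/M$. In the remaining sector $m=k$, and the eigenvalues of $M^2\mathsf h$ are asymptotically at least those of $\mathsf L$. The min--max principle gives the lower bounds.

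The limiting ground state $\Phi$ is simple, and is computed in Appendix~\ref{app}. Trial states approximating $\Phi$ in the form norm have nearly minimal energy, while the gap of $M^2H_M$ has a positive limit. They are therefore close to $\psi_M$, which completes the proof.
\end{proof}

\subsection{The infinite chain}\label{sec:infinite}

For $T\ge0$ the pressure is \cite{BR}
\[
P(\mu,T)=\max_\omega\big\{T\mathsf s(\omega)-\omega(h_0-\mu n_0/p)\big\},
\]
where $\omega$ ranges over translation-invariant states and $\mathsf s$ is the entropy per site. By an \emph{equilibrium state} we mean a maximiser which is also invariant under rotations about the $z$ axis. Any maximiser can be averaged over these rotations without changing the expectations of operators which commute with $\cN$. At $T=0$ the maximisers are the translation-invariant ground states, which we do not assume to be unique.

Let $\mathsf b$ be the binary entropy, and let $F_T(\xi)=\max_{0\le n\le1}(T\mathsf b(n)-\xi n)$. Thus $F_T(\xi)=T\log(1+e^{-\xi/T})$ and $F_0(\xi)=\max(-\xi,0)$. The ideal Fermi gas has pressure and correlation kernel
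\[
P_F(\mu,T)=\int F_T(Dk^2-\mu)\frac{dk}{2\pi},\qquad\mathsf K(y)=\int e^{iky}n_F(k)\frac{dk}{2\pi}.
\]
Here $n_F(k)=(1+e^{(Dk^2-\mu)/T})^{-1}$, or $n_F(k)=\one(Dk^2<\mu)$ if $T=0$.

\begin{theorem}\label{thm:pressure}
Let the chain be regular. Fix $\mu\in\mathbb R$ and $T\ge0$, and let $\omega_\epsilon$ be any equilibrium state at $(\epsilon^2\mu,\epsilon^2T)$. As $\epsilon\to0$,
\[
\epsilon^{-3}P(\epsilon^2\mu,\epsilon^2T)\to P_F(\mu,T),\qquad\epsilon^{-1}\omega_\epsilon(n_0)\to p\,\mathsf K(0).
\]
In particular, at zero temperature $S-\langle S^z\rangle\sim(p/\pi)\sqrt{\mu/D}$ as $\mu\downarrow0$.
\end{theorem}

\begin{proof}
For a lower bound, take a product of equilibrium states of hard-wall boxes of $\lfloor L/\epsilon\rfloor$ sites, separated by $r$ empty sites, and average it over translations. Theorem~\ref{thm:finite} and Fatou's lemma give
\[
\liminf\epsilon^{-3}P\ge L^{-1}\sum_{j\ge1}F_T(D\pi^2j^2/L^2-\mu).
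\]
The right side tends to $P_F$ as $L\to\infty$.

For the upper bound take $\ell=\epsilon^{-1/2}$, $M=\lceil\epsilon^{-4}\rceil$ and $\Lambda=\{1,\dots,M\}$. Let $\omega_\Lambda$ be the density matrix of $\omega_\epsilon$ in $\Lambda$, extended by $\Omega$ outside. Its energy is $M\omega_\epsilon(h_0)+O(1)$, and its entropy $\mathsf S(\omega_\Lambda)$ is at least $M\mathsf s(\omega_\epsilon)$. Put $\tilde\omega=J\omega_\Lambda J^*$.

Embed the tight clusters of size $p$ in $\Lambda$ into $\ell^2(\mathbb Z_{M+r})\otimes\mathfrak k_\ell$, where $\mathfrak k_\ell$ is the span of the tight shapes. On them $\mathsf h$ is a compression of $\bigoplus H(K)$, over $K\in(-\pi,\pi]$ with $e^{iK(M+r)}=1$. Let $\phi^\ell$ be the normalised restriction of $\phi$ to shapes whose gaps are at most $\sqrt\ell$.

Call the plane waves with shape $\phi^\ell$ the \emph{principal modes}, and let $n_K$ be their occupations in $\tilde\omega$. Complete them to an orthonormal basis by modes $\alpha$, with sizes $q_\alpha$ and occupations $n_\alpha$. For size $p$ we use the vectors $\delta_u\otimes v$, with $v$ in an orthonormal basis of $\mathfrak k_\ell\ominus\mathbb C\phi^\ell$. For other sizes we use the tight clusters in $\Lambda$. There are at most $(M+r)\ell^{q-1}$ modes of size $q$.

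By \eqref{eq:fibre}, $H(K)\ge(1-\eta)E(K)+c\eta(1-\Pi)$, and replacing $\phi$ by $\phi^\ell$ costs $Ce^{-c\sqrt\ell}$. Also $\omega_\Lambda(\cN)=p\sum n_K+\sum q_\alpha n_\alpha$. Thus \eqref{eq:drop} and \eqref{eq:J} give, for small $\epsilon$,
\[
\epsilon^{-2}\omega_\Lambda(H)-\frac\mu p\,\omega_\Lambda(\cN)\ge\sum_K\xi_Kn_K+\frac{2c}\epsilon\sum_\alpha q_\alpha n_\alpha ,
\]
where $\xi_K=(1-2\eta)\epsilon^{-2}E(K)-\mu-\eta$.

Let $\sigma$ be the restriction of $\tilde\omega$ to the principal modes, averaged over fermion parity. Put $\mathcal I=\sum_K\mathsf b(n_K)-\mathsf S(\sigma)\ge0$. By subadditivity and concavity of entropy,
\[
\mathsf S(\omega_\Lambda)=\mathsf S(\tilde\omega)\le\sum_K\mathsf b(n_K)-\mathcal I+\sum_\alpha\mathsf b(n_\alpha).
\]
Write $\Delta_K=F_T(\xi_K)-T\mathsf b(n_K)+\xi_Kn_K\ge0$. Combining the last two bounds,
\begin{multline*}
M\epsilon^{-2}P+\sum_K\Delta_K+T\mathcal I+\frac c\epsilon\sum_\alpha q_\alpha n_\alpha\\
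\le\sum_KF_T(\xi_K)+\sum_\alpha F_T(cq_\alpha/\epsilon)+C\epsilon^{-2}=\epsilon M\,(P_F+o(1)).
\end{multline*}
The sum over $K$ on the right is a Riemann sum, dominated by means of $E(K)\ge cK^2$. The sum over $\alpha$ is negligible by the count of modes. This proves the limit of the pressure. In view of the lower bound, it also shows that
\begin{equation}\label{eq:defect}
\sum_K\Delta_K+T\mathcal I+\epsilon^{-1}\sum_\alpha q_\alpha n_\alpha=o(\epsilon M).
\end{equation}

We deduce that
\begin{equation}\label{eq:occ}
\sum_K|n_K-n_F(K/\epsilon)|=o(\epsilon M),\qquad\mathcal I=o(\epsilon M).
\end{equation}
Let $n_K^*$ be a maximiser in the definition of $F_T(\xi_K)$. Then $\Delta_K\ge2T(n_K-n_K^*)^2$ for $T>0$, and $\Delta_K=|\xi_K||n_K-n_K^*|$ for $T=0$. This handles the range $|K|\le R\epsilon$ for any fixed $R$. Outside it, $\xi_K\ge cR^2$ for large $R$, and $\xi_Kn_K/2\le\Delta_K+F_T(\xi_K/2)$. So the remaining $n_K$ sum to at most $CR^{-2}\epsilon M$, which proves the first estimate.

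The second is immediate if $T>0$. If $T=0$, then for every $t>0$
\[
\mathcal I\le\sum_K\mathsf b(n_K)\le t^{-1}\sum_K\Delta_K+\sum_K\log(1+e^{-|\xi_K|/t}).
\]
Divide by $\epsilon M$, and let $\epsilon\to0$ and then $t\to0$.

The limit of $\epsilon^{-1}\omega_\epsilon(n_0)$ follows from \eqref{eq:defect} and \eqref{eq:occ}.
\end{proof}

\subsection{Degenerate minima}

The dispersion relations in \cite{HKM} may have several minima, or minima of higher order. For $p=1$ we can treat the ground state magnetisation in these cases too.

\begin{theorem}\label{thm:deg}
Let $p=1$, and suppose that $H\ge\delta W_r$ for some $\delta>0$. Suppose that $E$ is not constant, has minimum $0$, and has zeros $K_\alpha$ whose largest order is $z$. Let $\rho(\mu)$ be the magnon density in any translation-invariant ground state of $H-\mu\cN$. Then, for small $\mu>0$,
\[
c\mu^{1/z}\le\rho(\mu)\le C\mu^{1/z}.
\]
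If $z=2$, then $\rho(\mu)\sim\pi^{-1}\sqrt{\mu/D}$ with $D=\min_\alpha E''(K_\alpha)/2$, whatever the number of minima.
\end{theorem}

A quadratic chain with two equivalent non-degenerate minima has two Fermi seas, and $\rho\sim2\pi^{-1}\sqrt{\mu/D}$. Adding $\delta W_r$ halves this amplitude, however small $\delta>0$ is. Here the solvable chain has the generic exponent but an exceptional amplitude.

\begin{proof}
We have $E(K)\ge c\prod_\alpha|1-e^{i(K_\alpha-K)}|^z$, and $z$ is even. Let $f(g)$ vanish for $g\le0$, and put $F=\prod_\alpha(1-e^{iK_\alpha}\tau)^{z/2}f$, where $\tau f(g)=f(g-1)$. Inverting by partial fractions gives $|f(g)|\le Cg^{z/2-1}\sum_{g'\le g}|F(g')|$. Hardy's inequality yields $\sum g^{-z}|f(g)|^2\le C\|F\|^2$. Cutting every gap, we obtain
\begin{equation}\label{eq:rellich}
\sum_ig_i^{-z}\le CH_A\le C(H+CW_r)\le C'H .
\end{equation}
By Jensen's inequality, the energy per site at density $\rho$ is at least $c\rho^{z+1}$. A single magnon in a box of length $b$ can be given energy $O(b^{-z})$, so $P(\mu,0)\ge c\mu^{1+1/z}$. Hence $c\mu^{1+1/z}\le\mu\rho-c\rho^{z+1}$, which gives both bounds.

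Now let $z=2$. The trial states of Section~\ref{sec:finite}, built at a minimum of least curvature, show that $P(\mu,0)\ge(1-o(1))P_F(\mu,0)$.

For the converse we need trigonometric polynomials $F_\alpha$ with $\sum|F_\alpha|^2=1$ and $F_\alpha(K_\beta)=0$ for $\beta\ne\alpha$. For large $n$,
\[
G_\alpha(K)=\cos^{2n}\frac{K-K_\alpha}2\prod_{\beta\ne\alpha}\Big(\frac{\cos(K-K_\alpha)-\cos(K_\beta-K_\alpha)}{1-\cos(K_\beta-K_\alpha)}\Big)^2
\]
takes values in $[0,1]$, and $G_\alpha(K_\beta)=\delta_{\alpha\beta}$. Replace the last $G_\alpha$ by $1$. The Fej\'er--Riesz theorem then provides $F_\alpha$ with $|F_\alpha|^2=G_\alpha\prod_{\beta<\alpha}(1-G_\beta)$. Given $D'<D$, every sufficiently large integer $m$ satisfies
\[
E(K)\ge D'\sum_\alpha|F_\alpha(K)|^2\,m^{-2}|1-e^{im(K-K_\alpha)}|^2 .
\]
Indeed, near $K_\alpha$ the $\alpha$th summand is at most $|F_\alpha|^2(K-K_\alpha)^2$, and elsewhere it is at most $Cm^{-2}E(K)$.

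By \eqref{eq:rellich}, the localisation of Section~\ref{sec:J} gives \eqref{eq:drop} and $\sum\chi_AH_A\chi_A\le(1+\eta)H$. Take $\ell=\mu^{-1/4}$, and let $\psi$ be supported in a box of $M$ sites. In the state $\chi_A\psi$, clusters of size greater than one contribute non-negatively to $H_A-(1+\eta)\mu\cN$.

Apply the finite-range isometry $f\mapsto(e^{-iK_\alpha u}F_\alpha f)_\alpha$ to each of the $k$ single magnons, with $F_\alpha$ acting as a Fourier multiplier. For small $\mu$ their new positions $u_a$ remain ordered and more than $m$ apart. Their energy is at least that of $D'm^{-2}\sum_a|1-\tau_a^m|^2$. Fix the labels $\alpha$, the residues of the $u_a$ modulo $m$, and the other clusters. What remains is a Dirichlet Laplacian on strictly ordered $k$-tuples in $M/m+O(1)$ sites, which is a Hamiltonian of free fermions. Minimising over $k$ and letting $M\to\infty$,
\[
P(\mu,0)\le\frac1{\pi m}\int_0^\pi\Big((1+\eta)\mu-\frac{4D'}{m^2}\sin^2\frac t2\Big)_+dt=(1+o(1))\frac{2\mu^{3/2}}{3\pi\sqrt{D'}} .
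\]
Thus $P(\mu,0)\sim2\mu^{3/2}/(3\pi\sqrt D)$. Since $\rho$ is a subgradient of the convex function $P(\cdot,0)$, this relation may be differentiated.
\end{proof}

\section{Correlators}\label{sec:corr}

Let $\varrho_L$ be the density matrix on $\mathcal F_L$ of the gauge-invariant quasi-free state with kernel $\mathsf K(y-y')$. Regarded as an operator on functions of ordered positions, it is also the state in $[0,L]$ of the impenetrable Bose gas. The bosonic annihilation operator acts by
\[
(a(f)\xi)(y_1,\dots,y_{k-1})=\int f(y)\,\xi(y,y_1,\dots,y_{k-1})\,dy,
\]
where the arguments of $\xi$ are put in increasing order. Lenard's formula \cite{Len} states that
\[
\operatorname{Tr}\varrho_La(f)^*a(g)=\iint\bar f(y)g(y')\mathcal L(|y-y'|)\,dy\,dy',
\]
with
\[
\mathcal L(y)=\sum_{n\ge0}\frac{(-2)^n}{n!}\int_{[0,y]^n}\det\big[\mathsf K(s_i-t_j)\big]_{i,j=0}^n\,dt_1\cdots dt_n .
\]
Here $s_0=0$, $t_0=y$, and $s_i=t_i$ for $i\ge1$.

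\begin{theorem}\label{thm:state}
Let the chain be regular, and let $\omega_\epsilon$ be as in Theorem~\ref{thm:pressure}. The following hold as $\epsilon\to0$.
\begin{itemize}
\item[(i)] For each $L$, the density matrix $\omega_I$ of $\omega_\epsilon$ in $I=\{1,\dots,\lfloor L/\epsilon\rfloor\}$ satisfies
\[
\|\omega_I-V_\epsilon\varrho_LV_\epsilon^*\|_1\to0 .
\]
\item[(ii)] Let $\cO_0$ act on finitely many sites and lower $\cN$ by $p$. Let $\cO_u$ be its translates, and put $Z=\sum_{x\in X_p}\langle\Omega|\cO_0|x\rangle\,\phi(\text{shape of }x)$. If $\epsilon m\to y\in\mathbb R$, then
\[
\epsilon^{-1}\omega_\epsilon(\cO_0^*\cO_m)\to|Z|^2\mathcal L(|y|).
\]
\end{itemize}
\end{theorem}

The estimates \eqref{eq:occ} say that the principal modes have the right occupations and are nearly independent in the sense of entropy. The next lemma turns this into information about observables.

\begin{lemma}\label{lem:transport}
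Let $\sigma$ be an even state of fermionic modes $c_1,\dots,c_m$. Let $\sigma_0$ be the product state with the same occupations, and let $\mathcal I=\mathsf S(\sigma_0)-\mathsf S(\sigma)$. For an even operator $B$, put $\beta_j=\|[B,c_j]\|+\|[B,c_j^*]\|$. Then
\[
|\sigma(B)-\sigma_0(B)|^2\le C\,\mathcal I\sum_j\beta_j^2 ,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Represent the modes as qubits by the Jordan--Wigner transformation. Let $\sigma_j$ be the tensor product of the marginal of $\sigma$ on the first $j$ qubits with the marginal of $\sigma_0$ on the others. By Pinsker's inequality $\|\sigma_j-\sigma_{j-1}\|_1^2\le2\mathcal I_j$, where $\mathcal I_j$ is the mutual information between the $j$th qubit and its predecessors. Moreover $\sum\mathcal I_j=\mathcal I$.

The states $\sigma_j$ and $\sigma_{j-1}$ agree on each even monomial $YY'$, where $Y$ involves modes before $j$ and $Y'$ involves modes after $j$. If both factors are even, this is clear. If both are odd, both expectations vanish. Averaging $B$ over conjugation by the two Majorana operators of mode $j$ produces a combination of such monomials, at distance at most $C\beta_j$ from $B$. Thus $|\sigma_j(B)-\sigma_{j-1}(B)|\le C\beta_j\sqrt{\mathcal I_j}$. Sum over $j$ and use the Cauchy--Schwarz inequality.
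\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
We keep the notation of Section~\ref{sec:infinite}. Write $b=|I|$, identify $\ell^2(I)$ with $\ell^2(I)\otimes\phi^\ell$, and let $\tau_v$ denote translation by $v$.

\emph{The fermionic state.} Let $Y$ be an even, normally ordered monomial in the creation and annihilation operators of vectors $U_\epsilon f_i$, with fixed $f_i\in L^2(0,L)$. Let $B$ be the average of $\tau_vY$ over $v\in\mathbb Z_{M+r}$.

The commutator of $\tau_vY$ with a principal mode operator $c_K$ or $c_K^*$ is a sum of odd monomials supported in $I+v$. Their coefficients have modulus at most $M^{-1/2}|\widehat{U_\epsilon f_i}(K)|$, where $\hat f(K)=\sum_uf(u)e^{-iKu}$. Divide the values of $v$ into at most $2b$ classes, in each of which the intervals $I+v$ are disjoint. Odd Hermitian operators $Y_v$ with disjoint supports anticommute, so $\|\sum Y_v\|^2\le\sum\|Y_v\|^2$. Applying this to real and imaginary parts in each class gives
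\[
\beta_K\le\frac{C\sqrt b}M\sum_i|\widehat{U_\epsilon f_i}(K)|,\qquad\sum_K\beta_K^2\le\frac{Cb}M\le\frac C{\epsilon M}.
\]
By Lemma~\ref{lem:transport} and \eqref{eq:occ}, $\sigma(B)-\sigma_0(B)\to0$. The state $\sigma_0$ is quasi-free and translation invariant. By Wick's rule and \eqref{eq:occ}, $\sigma_0(B)$ converges to the expectation in $\varrho_L$ of the same monomial in the $f_i$.

Let $\bar\sigma$ be the translation average of $\sigma$, restricted to $\ell^2(I)$. Regard it as a state on $\mathcal F_L$ through the isometry $U_\epsilon^*$. We have shown that $\bar\sigma\to\varrho_L$ on the algebra of each finite-dimensional subspace $\mathfrak v\subset L^2(0,L)$. By \eqref{eq:occ} the mean particle numbers converge as well.

Given $\delta>0$, choose $\mathfrak v$ so that $\varrho_L$ has on average fewer than $\delta$ particles in $\mathfrak v^\perp$. The same then holds for $\bar\sigma$ when $\epsilon$ is small. Each state is therefore within $4\sqrt\delta$, in trace norm, of its restriction to $\mathfrak v$ tensored with the vacuum. Hence
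\begin{equation}\label{eq:fermi}
\|\bar\sigma-\varrho_L\|_1\to0 .
\end{equation}

\emph{Return to the spins.} In the Fock space over $\ell^2(I)$, let $\mathcal S$ be the span of the sets of sites whose distances from one another and from the ends of $I$ are at least $3\ell$. Let $V'$ be the partial isometry with initial space $\mathcal S$ which places a molecule of shape $\phi^\ell$ at each occupied site. As operators on $\mathcal F_L$, the projection $P_{\mathcal S}$ tends strongly to $1$, and $V'-V_\epsilon$ tends strongly to $0$. It suffices to check this on continuous functions with compact support in an open simplex, where it follows from $\epsilon\ell\to0$.

Let $\mathfrak b$ be the orthogonal complement of $\ell^2(I)\otimes\phi^\ell$ in the span of the tight clusters whose convex hull meets $I$. Let $\Theta$ be the projection onto states with no particle in $\mathfrak b$. In the range of $V'$, gaps inside a molecule are never cut, and the other gaps meeting $I$ are always cut. So for $\xi\in\mathcal S$ and configurations $x_\pm$ on the two sides of $I$,
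\[
J(x_-\otimes V'\xi\otimes x_+)=Jx_-\wedge\xi\wedge Jx_+ .
\]
For the same reason, $J^*$ maps the range of $P_{\mathcal S}\Theta$ into the range of $V'V'^*\otimes1$. Consequently $J^*G\Theta J=V'GV'^*$ for every number-conserving operator $G$ on $\mathcal S$. This holds for every translate $I+v\subset\Lambda$.

The average over these translates of $\tilde\omega(1-\tau_v\Theta)$ is bounded by the average number of particles in $\tau_v\mathfrak b$. By \eqref{eq:defect} and \eqref{eq:occ}, this is at most
\[
\frac CM\Big(\sum_\alpha(b+q_\alpha\ell)n_\alpha+\ell\sum_Kn_K\Big)=o(1).
\]
Since $\omega_\epsilon$ is translation invariant and $b/M\to0$, we obtain
\[
|\omega_\epsilon(V'GV'^*)-\bar\sigma(G)|\le o(1)\|G\|,
\]
uniformly in $G$. Taking $G=P_{\mathcal S}$ and using \eqref{eq:fermi} shows that $\omega_I$ is asymptotically supported in the range of $V'$. Both $V'^*\omega_IV'$ and $\varrho_L$ commute with the particle number, so number-conserving $G$ suffice to compute their trace distance. This proves (i).

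\emph{The two-point function.} For smooth $f$ supported in $(0,L)$, put $\cO(f)=\epsilon^{1/2}\sum_uf(\epsilon u)\cO_u$. Schur's test gives $\cO(f)^*\cO(f)\le C\cN_I$, where $\cN_I$ counts the magnons in $I$. On well-separated molecules, $\cO_u$ can only remove one entire molecule. Convergence of Riemann sums gives
\[
\|\cO(f)V'\xi-ZV'a(f)\xi\|\to0
\]
for continuous $\xi$ with compact support in an open simplex. By density the same holds for every $\xi$ of fixed particle number.

By (i) the law of $\cN_I$ converges, and by Theorem~\ref{thm:pressure} its mean converges to the mean of the limit. So $\cN_I$ is uniformly integrable, and
\[
\omega_\epsilon(\cO(f)^*\cO(g))\to|Z|^2\operatorname{Tr}\varrho_La(f)^*a(g).
\]
This is (ii) in the sense of distributions. It remains to prove equicontinuity.

Let $Q=\sum_u(\cO_u-\cO_{u+1})^*(\cO_u-\cO_{u+1})$. Then $Q^{(q)}=0$ for $q<p$, and $Q^{(p)}\le C(1-\tau)^*(1-\tau)\le CH^{(p)}$. By \eqref{eq:compare}, $Q\le CH$. Using $\omega_\epsilon$ as a trial state at doubled parameters gives
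\[
\omega_\epsilon(h_0)\le P(2\epsilon^2\mu,2\epsilon^2T)-2P(\epsilon^2\mu,\epsilon^2T)\le C\epsilon^3 .
\]
So the expectation of $Q$ per site is at most $C\epsilon^3$. Also $\omega_\epsilon(\cO_0^*\cO_0)\le C\omega_\epsilon(n_0)\le C\epsilon$. By the Cauchy--Schwarz inequality, $\epsilon^{-1}\omega_\epsilon(\cO_0^*\cO_m)$ is bounded, and it changes by at most $C\epsilon$ when $m$ increases by one. This is the required equicontinuity in $\epsilon m$.
\end{proof}

Part (i) implies that, for every Riemann integrable real function $\varphi$ on $[0,L]$,
\begin{equation}\label{eq:det}
\omega_\epsilon\Big(\exp i\sum_{u\in I}\varphi(\epsilon u)n_u\Big)\to\det\big(1+(e^{ip\varphi}-1)\mathsf K\big)_{L^2(0,L)} .
\end{equation}
For $T=0$ and $\mu>0$, $\mathsf K$ is the sine kernel, so the molecules converge to the bulk eigenvalue process of a random unitary matrix. The length scale of the ground state thus diverges as $\mu^{-1/2}$, and in this sense $\nu=1/2$.

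For $p=1$ we recover the three correlators studied in \cite{HKM}. Take $\cO_0=S^+_0$, for which $|Z|^2=2S$, and return to the original frame. If $\epsilon m\to y>0$, then
\[
\omega_\epsilon(S^x_0S^x_m)=\omega_\epsilon(S^y_0S^y_m)=\epsilon S\big(\cos(K_0m)\,\mathcal L(y)+o(1)\big),
\]
\[
\omega_\epsilon\Big(\prod_{u=1}^m(-1)^{n_u}\Big)\to\det(1-2\mathsf K)_{L^2(0,y)} .
\]
For $S=1/2$ the last operator is the string of $\sigma^z_u$. At $T=0$ and $\mu>0$, $\mathcal L$ is expressed through a Painlev\'e V transcendent and decays as $y^{-1/2}$ \cite{VT,JMMS}. This is the power found in \cite{HKM} for a single Fermi sea. It therefore governs the tail of the scaling function of every regular chain.

\begin{appendices}
\section{Boundary conditions and classical groups}\label{app}

Put $\theta=2\pi t$ on the ring and $\theta=\pi t$ on the segment. The fermionic ground state in Theorem~\ref{thm:finite} is the Slater determinant of the functions in Table~\ref{tab:groups}, with $j=1,\dots,k$. On the ring this is a Vandermonde determinant, up to a phase. On the segment, the $j$th function is the first one multiplied by a polynomial of degree $j-1$ in $\cos\theta$. The square of the determinant is therefore proportional to
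\[
\prod_{a<a'}(\cos\theta_a-\cos\theta_{a'})^2\prod_aw(\theta_a).
\]
These are the densities in Weyl's integration formula, with any fixed eigenvalues $\pm1$ omitted; see \cite{KM,FFG}.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\hline\hline
Geometry & Eigenfunctions & $w(\theta)$ & Group or coset\\
\hline
Ring & $e^{i(j-(k+1)/2)\theta}$ & & $U(k)$\\
Neither end resonant & $\sin j\theta$ & $\sin^2\theta$ & $Sp(2k)$, $O^-(2k+2)$\\
Both ends resonant & $\cos(j-1)\theta$ & $1$ & $O^+(2k)$\\
Only right end resonant & $\sin(j-\frac12)\theta$ & $\sin^2(\theta/2)$ & $O^+(2k+1)$\\
Only left end resonant & $\cos(j-\frac12)\theta$ & $\cos^2(\theta/2)$ & $O^-(2k+1)$\\
\hline
\end{tabular}
\caption{The limiting ground state of $k$ molecules in a regular chain, on a ring or with admissible ends.}
\label{tab:groups}
\end{table}
\end{appendices}

\end{document}
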